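# A SHORT PROOF OF LE'S THEOREM ON THE ESTIMATION OF RIEMANNIAN BARYCENTRES

Claude

*Autonomous unpublished manuscript*

### Abstract

Le showed that, on a complete, simply connected Riemannian manifold with sectional curvatures bounded above, a gradient iteration started in a ball that supports a probability measure converges to the barycentre in that ball, provided that the radius is finite and satisfies Kendall's condition. We give a short proof under the same hypotheses. One averaged form of the spherical law of cosines both keeps the step sizes away from zero and shows that the iterates form a Cauchy sequence. Existence and uniqueness of the barycentre in the ball are not assumed, but follow from the argument.

## 1. *Introduction*

A *Riemannian barycentre* of a probability measure $\mu$ on a Riemannian manifold $M$, with distance $d$, is a point of local minimum of
$$F(x)=\frac12\int_M d(x,y)^2\,d\mu(y).$$
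Karcher [7] proved that a measure supported in a small ball has exactly one barycentre there. Kendall [8] extended this to balls that, on a sphere, may be as large as an open hemisphere. Although $F$ need not be convex on such a ball, Le [9] proved that a gradient iteration with explicit step sizes converges to the barycentre from any starting point in it.

Le's proof has four parts. Jacobi field estimates bound the Hessian of $F$ from above. Continuity of an exit time, together with compactness, bounds the step sizes from below. A subsequence argument then leads to critical points of $F$. Finally, Kendall's theorem is quoted to show that there is only one such point. Afsari, Tron and Vidal [2, Theorem 2.10] give a brief argument for constant step sizes and finitely supported measures. It assumes that the iterates stay in a suitable region, which they verify separately under further conditions. It also quotes both the Hessian bound and Afsari's uniqueness theorem [1], whose proof uses the Poincaré–Hopf theorem.

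Here the first part takes one paragraph, and the other three are replaced by consequences of a single inequality, (7) below. At the centre of the ball, this inequality gives an explicit lower bound for the step sizes. At a later iterate, it bounds the distance to that iterate by a multiple of the current gradient. The iterates therefore form a Cauchy sequence, and the same bound identifies the limit as the only barycentre in the ball. We quote no theorem about barycentres. Beyond basic properties of the exponential map, we use only the convexity of small balls, Rauch's comparison theorem and the second variation formula.

Several of the ingredients are due to others. The iteration and the descent estimate are Le's. Lemma 1 is classical, as is its proof by second variation; compare [5, Lemma 3.12] and the test field in [9, Lemma 1]. Averaged spherical comparison at a barycentre appears in Yokota [11, Proposition 23], and Schötz [10, Theorem A.2] uses it to obtain a sharp variance inequality. Closest to our Lemma 2 is the work of Boukhateb, Brunel and Stromme [3, Section 4]. They pass from cosines to squared distances in order to bound differences of $F$ on CAT($\kappa$) balls, and deduce existence, uniqueness and a Polyak–Łojasiewicz inequality. We claim no novelty for that mechanism. Our contribution is to arrange it so that one short computation controls Le's step sizes, proves convergence and identifies the limit.

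Our standing hypotheses are those of [9]. The manifold $M$ is complete and simply connected, with sectional curvatures at most $\kappa_1$. If $\kappa_1>0$, then $r_*=\frac12\min\{\operatorname{inj}(M),\pi/\sqrt{\kappa_1}\}$; otherwise $r_*$ is any positive number. The support of $\mu$ lies in the open ball $\mathcal B$ with centre $o$ and radius $r_*$. We let $\kappa_0$ be a lower bound for the sectional curvatures on the compact set $\overline{\mathcal B}$, and put
$$\lambda=2r_*\sqrt{\max\{0,-\kappa_0\}},\qquad c=\lambda\coth\lambda\geqslant1,$$
with $c=1$ when $\lambda=0$. This is the constant $c(r_*,\kappa_0)$ of [9].

## 2. *Two distance estimates*

For either sign of $\kappa_1$, the sectional curvatures are at most $(\pi/(2r_*))^2$ and $\operatorname{inj}(M)\geqslant2r_*$. When $\kappa_1\leqslant0$, the latter follows from the Cartan–Hadamard theorem. Multiplying the metric by a constant leaves $\mathcal B$, $c$, the exponential map, the vector field $\operatorname{grad}F$ and the barycentres unchanged, and the iteration will depend on nothing else. We may therefore assume that
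$$r_*=\pi/2,\qquad \operatorname{inj}(M)\geqslant\pi,\qquad\text{all sectional curvatures are at most }1. \tag{1}$$

The vector $\exp_x^{-1}(y)$ is then defined and smooth on $\{(x,y):d(x,y)<\pi\}$, a set that contains $\overline{\mathcal B}\times\mathcal B$. It is minus the gradient in $x$ of $\frac12d(x,y)^2$. Under (1), the ball $\mathcal B$ is convex: the unique shortest geodesic between any two of its points stays in it [4, p. 103]. By continuity of $\exp^{-1}$, every geodesic of length less than $\pi$ with ends in $\overline{\mathcal B}$ stays in $\overline{\mathcal B}$.

The first estimate comes from the lower curvature bound.

**LEMMA 1.** *If $y\in\mathcal B$, and the geodesic $\gamma:[0,t]\to\overline{\mathcal B}$ has $\gamma(0)=x$ and $\dot\gamma(0)=v$, then*
$$\tfrac12d(\gamma(t),y)^2-\tfrac12d(x,y)^2\leqslant-t\langle v,\exp_x^{-1}(y)\rangle+\tfrac12ct^2\|v\|^2 .$$

*Proof.* By Taylor's theorem, it suffices to show that $f(\varepsilon)=\frac12d(\exp_p(\varepsilon e),y)^2$ satisfies $f''(0)\leqslant c$ for each $p\in\overline{\mathcal B}$ and each unit vector $e$ at $p$. Let $\sigma:[0,1]\to\overline{\mathcal B}$ be the shortest geodesic from $y$ to $p$, and let $E$ be the parallel field along it with $E(1)=e$. Let $\varphi$ solve $\varphi''=\lambda^2\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$, so that $\varphi'(1)=c$. The curve
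$$\sigma_\varepsilon(s)=\exp_{\sigma(s)}\big(\varepsilon\varphi(s)E(s)\big)$$
joins $y$ to $\exp_p(\varepsilon e)$. Its energy $\frac12\int_0^1\|\dot\sigma_\varepsilon\|^2ds$ is therefore at least $f(\varepsilon)$, with equality at $\varepsilon=0$. So $f''(0)$ is at most the second variation of the energy [6, Chapter 9]. This has no boundary terms, because the curves $\varepsilon\mapsto\sigma_\varepsilon(s)$ are geodesics. Writing $R$ for the curvature tensor and using $\|\dot\sigma\|<\pi$, we obtain
$$f''(0)\leqslant\int_0^1\big\{\varphi'^2-\varphi^2\langle R(E,\dot\sigma)\dot\sigma,E\rangle\big\}\,ds\leqslant\int_0^1\big\{\varphi'^2+\lambda^2\varphi^2\big\}\,ds=\big[\varphi\varphi'\big]_0^1=c.\qquad\square$$

The second estimate is the law of cosines under the upper curvature bound. Let $w(\theta)=\theta/\sin\theta$, which increases on $[0,\pi)$ from $w(0)=1$. Given a base point $x\in\overline{\mathcal B}$, write
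$$\rho_y=d(x,y),\qquad u_y=\frac{\exp_x^{-1}(y)}{w(\rho_y)} \tag{2}$$
whenever $d(x,y)<\pi$. Since $\|u_y\|=\sin\rho_y$, the point $(\cos\rho_y,u_y)$ lies on the unit sphere of $\mathbb R\oplus T_xM$. It has the same normal coordinates about the pole $(1,0)$ as $y$ has about $x$.

Rauch's theorem [4, Chapter 1] says that, under (1), the map $y\mapsto(\cos\rho_y,u_y)$ does not increase the lengths of curves in $\{y:\rho_y<\pi\}$. This set contains the convex ball $\mathcal B$. Applying the map to the shortest geodesic from $y$ to $z$ therefore gives
$$\cos d(y,z)\leqslant\cos\rho_y\cos\rho_z+\langle u_y,u_z\rangle,\qquad y,z\in\mathcal B. \tag{3}$$

To pass between cosines and squared distances, we use the monotonicity of $w$. For $a,b\in[0,\pi)$, in either order,
$$\tfrac12b^2-\tfrac12a^2=\int_a^bw(\theta)\sin\theta\,d\theta\geqslant w(a)(\cos a-\cos b). \tag{4}$$

## 3. *Reaching the Riemannian barycentre*

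The support of $\mu$ is a compact subset of $\mathcal B$, so $F$ is smooth near $\overline{\mathcal B}$. For $x\in\overline{\mathcal B}$, differentiation under the integral gives
$$V(x):=-\operatorname{grad}F(x)=\int\exp_x^{-1}(y)\,d\mu(y),\qquad\|V(x)\|<\pi. \tag{5}$$
Our constants depend on $\mu$ only through
$$m=\int\cos d(o,y)\,d\mu(y)\in(0,1]. \tag{6}$$

The next lemma says that $V$ points inwards near the boundary, and that where $V$ is small, all points with a smaller value of $F$ are nearby.

**LEMMA 2.** *Let $x\in\overline{\mathcal B}$ be the base point in* (2).

(i) *We have $m\leqslant\cos\rho_o+\langle V(x),u_o\rangle$.*

(ii) *If $z\in\mathcal B$ and $F(z)\leqslant F(x)$, then $d(x,z)\leqslant(\pi/m)\|V(x)\|$.*

*Proof.* Put $G(z)=\int w(\rho_y)\cos d(y,z)\,d\mu(y)$. Multiplying (3) by $w(\rho_y)$ and integrating gives
$$G(z)\leqslant G(x)\cos\rho_z+\langle V(x),u_z\rangle,\qquad z\in\mathcal B. \tag{7}$$
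Since $w\geqslant1$ and $\cos d(o,y)>0$ on $\mathcal B$, we have $G(o)\geqslant m$. Hence
$$m\leqslant G(x)\cos\rho_o+\langle V(x),u_o\rangle. \tag{8}$$
This proves (i), because $\cos\rho_o\geqslant0$ and $G(x)=\int\rho_y\cot\rho_y\,d\mu(y)\leqslant1$.

For (ii), we may suppose that $z\neq x$. Integrating (4) with $a=\rho_y$ and $b=d(y,z)$ gives
$$G(x)-G(z)\leqslant F(z)-F(x)\leqslant0.$$
Thus (7) yields $G(x)(1-\cos\rho_z)\leqslant\|V(x)\|\sin\rho_z$, that is, $G(x)\leqslant\|V(x)\|\cot(\rho_z/2)$. Substituting this in (8), we find
$$m\leqslant\|V(x)\|\big\{\cot(\rho_z/2)\cos\rho_o+\sin\rho_o\big\}=\|V(x)\|\,\frac{\cos(\rho_o-\rho_z/2)}{\sin(\rho_z/2)}\leqslant\frac{\pi\|V(x)\|}{\rho_z}.\qquad\square$$

For $x\in\overline{\mathcal B}$, Le's step size $t_x$ is defined in [9, proof of Lemma 4] by
$$\gamma_x(t)=\exp_x(tV(x)),\qquad T_x=\sup\{t\in[0,1]:\gamma_x(t)\in\overline{\mathcal B}\},\qquad t_x=\frac{T_x}{2c}. \tag{9}$$
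The geodesic $\gamma_x|_{[0,T_x]}$ has its ends in $\overline{\mathcal B}$ and, by (5), length less than $\pi$. It therefore lies in $\overline{\mathcal B}$.

**LEMMA 3.** *For every $x\in\overline{\mathcal B}$, we have $t_x\geqslant t_*:=m/(c\pi)^2$.*

*Proof.* If $x\in\partial\mathcal B$, then $u_o$ is the inward unit normal, and $\langle V(x),u_o\rangle>0$ by Lemma 2(i). Hence $T=T_x$ is positive for all $x\in\overline{\mathcal B}$. The claim is clear if $T=1$. Otherwise $d(o,\gamma_x(T))=\pi/2$, and (4), followed by Lemma 1 with $y=o$, gives
$$w(\rho_o)\cos\rho_o\leqslant\tfrac12(\pi/2)^2-\tfrac12\rho_o^2\leqslant-Tw(\rho_o)\langle V(x),u_o\rangle+\tfrac12c\pi^2T^2.$$
Divide by $w(\rho_o)\geqslant1$, and use $\cos\rho_o\geqslant T\cos\rho_o$ and Lemma 2(i), to get
$$\tfrac12c\pi^2T^2\geqslant\cos\rho_o+T\langle V(x),u_o\rangle\geqslant Tm.$$
Thus $T\geqslant2m/(c\pi^2)$. $\square$

We can now prove Le's theorem, allowing starting points on the boundary as well.

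**THEOREM.** *Let $M$ and the ball $\mathcal B$ of radius $r_*$ be as in Section 1, and let $\mu$ be a probability measure with support in $\mathcal B$. Then $\mu$ has exactly one Riemannian barycentre $\hat x$ in $\mathcal B$. For every $x_0\in\overline{\mathcal B}$, the sequence*
$$x_{n+1}=\exp_{x_n}\big(-t_{x_n}\operatorname{grad}F(x_n)\big),\qquad n\geqslant0,$$
*with step sizes given by* (9), *converges to $\hat x$.*

*Proof.* Since $t_x\leqslant T_x$, every step stays in $\overline{\mathcal B}$. Apply Lemma 1 to $\gamma_{x_n}$ and integrate over $y$. As $t_*\leqslant t_{x_n}\leqslant1/(2c)$, this gives
$$F(x_n)-F(x_{n+1})\geqslant t_{x_n}\big(1-\tfrac12ct_{x_n}\big)\|V(x_n)\|^2\geqslant\tfrac34t_*\|V(x_n)\|^2. \tag{10}$$
So the non-negative sequence $F(x_n)$ is non-increasing, and $\|V(x_n)\|\to0$.

By Lemma 2(i), $\cos d(o,x_n)\geqslant m-\|V(x_n)\|$, so $x_n\in\mathcal B$ for all large $n$. For such $n$, Lemma 2(ii) gives
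$$d(x_n,x_k)\leqslant\frac{\pi}{m}\|V(x_n)\|,\qquad k\geqslant n.$$
The sequence is therefore Cauchy. Its limit $\hat x$ satisfies $V(\hat x)=0$ and $\cos d(o,\hat x)\geqslant m$, and so lies in $\mathcal B$.

Lemma 2(ii) with $x=\hat x$ shows that $F(z)>F(\hat x)$ for every other $z\in\mathcal B$. Hence $\hat x$ is a barycentre. Any barycentre $x\in\mathcal B$ has $V(x)=0$ and $F(\hat x)\leqslant F(x)$, so Lemma 2(ii) with $z=\hat x$ gives $x=\hat x$. $\square$

The same estimates show that the convergence is geometric, by the usual Polyak–Łojasiewicz argument (compare [3, Theorem 4.11]). Keep the normalisation (1), and put $\Delta_n=F(x_n)-F(\hat x)$ and $C=4\pi^2/(3m^2t_*)$. Lemma 1, applied to the geodesic from $\hat x$ to $x_n$ and integrated over $y$, together with Lemma 2(ii) and (10), gives
$$\frac2c\,\Delta_n\leqslant d(x_n,\hat x)^2\leqslant C(\Delta_n-\Delta_{n+1}).$$
Hence $\Delta_{n+1}\leqslant q\Delta_n$ with $q=1-2/(cC)\in(0,1)$, and $d(x_n,\hat x)^2\leqslant C\Delta_0\,q^n$ for all $n\geqslant0$.

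## *References*

1. B. AFSARI, 'Riemannian $L^p$ center of mass: existence, uniqueness, and convexity', *Proc. Amer. Math. Soc.* 139 (2011) 655–673.

2. B. AFSARI, R. TRON and R. VIDAL, 'On the convergence of gradient descent for finding the Riemannian center of mass', *SIAM J. Control Optim.* 51 (2013) 2230–2260; numbering as in arXiv:1201.0925.

3. Y. BOUKHATEB, V.-E. BRUNEL and A. J. STROMME, 'Geometry and barycenters in large CAT($\kappa$) spaces', preprint, 2026, arXiv:2610.17909.

4. J. CHEEGER and D. G. EBIN, *Comparison theorems in Riemannian geometry* (North Holland, Amsterdam, 1975).

5. D. CORDERO-ERAUSQUIN, R. J. McCANN and M. SCHMUCKENSCHLÄGER, 'A Riemannian interpolation inequality à la Borell, Brascamp and Lieb', *Invent. Math.* 146 (2001) 219–257.

6. M. P. DO CARMO, *Riemannian geometry* (Birkhäuser, Boston, 1992).

7. H. KARCHER, 'Riemannian center of mass and mollifier smoothing', *Comm. Pure Appl. Math.* 30 (1977) 509–541.

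8. W. S. KENDALL, 'Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence', *Proc. London Math. Soc.* 61 (1990) 371–406.

9. H. LE, 'Estimation of Riemannian barycentres', *LMS J. Comput. Math.* 7 (2004) 193–200.

10. C. SCHÖTZ, 'Weighted power Fréchet means in metric spaces with curvature bounded above', preprint, 2026, arXiv:2610.00501.

11. T. YOKOTA, 'Convex functions and barycenter on CAT(1)-spaces of small radii', *J. Math. Soc. Japan* 68 (2016) 1297–1323.
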